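# Minority Reports in Distributed Two-Facility Location: Exact Strategyproof Distortion for Lists of Consecutive Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two facilities must be placed at candidate locations on a line, and each agent pays her distance to the farther one. In the quantile mechanisms of Xu, Liu, Fang and Voudouris, each group of agents forwards the pair of consecutive locations that one of its members likes best. We ask how much is gained when a group can also report its disagreement. We let each group forward a list of $q$ consecutive pairs, one of which is finally chosen, and determine the optimal distortion of deterministic strategyproof mechanisms of this kind.

For the Average-of-Average cost with $h$ levels of aggregation, it is exactly $4(1+1/q)^{h-1}-1$. With the usual two levels, it is $1+2\rho_q$ for the Max-of-Average cost, where $\rho_q^{q+1}=\rho_q+1$, and it is $3$ for the Average-of-Max cost when $q\ge2$. If every site can host both facilities, two representative locations per group already reduce the known bounds of $7$ (Average-of-Average) and $2+\sqrt5$ (Average-of-Max) to the tight values $5$ and $3$.

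**Keywords:** Facility location; Strategyproofness; Distortion; Hierarchical aggregation; Quantile summaries

## 1 Introduction

A planner who places public facilities usually has to ask the users where they are, and the users may lie. Mechanism design without money [2] studies how close to optimal the placement can be if lying must never pay.

Often the planner does not hear from the users directly. Neighborhoods make recommendations to towns, towns to regions, and each body passes on much less than it received. The resulting loss is measured by the *distortion* [3]. For one facility, candidate locations on a line and two levels of aggregation, the best deterministic strategyproof distortion for the average cost is $7$ [4].

Xu, Liu, Fang and Voudouris [1] study two heterogeneous facilities under the max-variant cost, where an agent pays her distance to the farther facility. Each group now names two representatives. In their mechanisms, however, both representatives speak for the same agent: they are her two closest candidate locations. A group that is evenly divided therefore sends the same message as a unanimous one.

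This paper asks what a minority report is worth. How does the distortion fall when a group may speak for two of its members, or for $q$ of them? Which members should these be, and how many are needed in a deep hierarchy? Can the second representative in [1] already play this role?

### 1.1 Our Results

All mechanisms are deterministic, and identical groups behave identically. A *proposal* is a pair of consecutive candidate locations. Every other pair is weakly worse for all agents than some proposal. In a *list mechanism*, each body forwards a list of proposals, and the final output is one of them. The mechanisms of [1] have lists of length one. Table 1 gives the optimal distortion for two levels.

**Table 1.** Distortion of strategyproof mechanisms with two levels. Here $\rho_q>1$ solves $\rho^{q+1}=\rho+1$.

| Social objective | Upper bound in [1] | Lists of $q$ proposals (tight) | $q=2$ |
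|---|---|---|---|
| Average-of-Average | $7$ | $3+4/q$ (Theorems 1, 2) | $5$ |
| Max-of-Max | $3$ | $3$ (Theorem 4) | $3$ |
| Max-of-Average | $2+\sqrt5$ | $1+2\rho_q$ (Theorems 5, 6) | $3.649\ldots$ |
| Average-of-Max | $2+\sqrt5$ | $3$ for $q\ge2$ (Theorem 7) | $3$ |

Our main result covers every depth. Suppose that there are $h$ levels, that costs are averaged at each level, and that lists at level $j$ have length $q_j$. Then the optimal distortion of strategyproof list mechanisms is exactly
$$4\prod_{j=1}^{h-1}\Big(1+\frac1{q_j}\Big)-1 .$$
Thus single proposals give $2^{h+1}-1$, and a common list length $q$ gives bounded distortion if and only if $q=\Omega(h)$. If some levels take maxima, only the averaging levels matter, up to an additive $2$ (Theorem 3).

The lower bounds allow a list to encode arbitrary information in its entries and their order. They are worst-case bounds over all finite candidate sets, and they use the assumption that the output is a consecutive pair.

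Section 7 returns to just two representative locations, not necessarily consecutive, on instances where every site can host both facilities. There the optimal distortion is $5$ for the Average-of-Average cost and $3$ for the Average-of-Max cost. At depth $h$ the first value becomes $4(3/2)^{h-1}-1$. For $h\ge3$, this lower bound assumes that pairs are unordered.

### 1.2 Related work

**Distributed facility location.** Filos-Ratsikas and Voudouris [4] proved the tight bound of $7$ for one facility. Filos-Ratsikas et al. [5] settled the continuous version for four objectives. Anshelevich et al. [6] introduced the two mixed objectives and proved lower bounds of $2+\sqrt5$ for ordinal mechanisms on the line. Deligkas et al. [7] place several facilities at reported agent locations, using two order statistics in the final step as we do in Section 7. In all of these works a group has one representative. The closest work is [1], whose upper-bound arguments our Lemma 1 abstracts.

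**Hierarchical elections.** Borodin et al. [8] give distortion bounds that multiply along the paths of a tree of elections. Chen et al. [9] lose only an additive $2$ per level, but they consult the voters again at every level. Here the agents report once.

**Quantile summaries and median rules.** Merging sorted lists and keeping evenly spaced entries is a classical way to approximate quantiles [10, 11], and the mechanism of Section 3 is of this type. Cormode and Veselý [12] prove asymptotically tight lower bounds for comparison-based summaries of streams. Our lower bound concerns trees, is exact, and assumes strategyproofness in place of a comparison model. The first two steps of Lemma 2 adapt the standard theory of generalized median rules [13, 14], with an observation on co-located agents from [15]. The new ingredients are the counting step of that lemma and the area inequality of Lemma 3.

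## 2 Preliminaries

Each agent $i\in N=\{1,\dots,n\}$ has a private location $x_i\in\mathbb R$. The candidate locations form a multiset $A=\{a_1\le\dots\le a_m\}$, and the two facilities must occupy different elements of $A$. For facility locations $w_1\le w_2$, an agent at $x$ has cost
$$c(x,(w_1,w_2))=\max\{|x-w_1|,|x-w_2|\}=\max\{x-w_1,\,w_2-x\}.$$

The *proposals* are $P_t=(a_t,a_{t+1})$ for $1\le t<m$, ordered by index. A pair $(a_t,a_{t'})$ with $t<t'$ costs every agent at least as much as $P_t$. Hence some proposal is optimal for each objective below.

**Hierarchies.** A *hierarchy of depth* $h\ge2$ is an ordered rooted tree whose leaves are the agents, all at distance $h$ from the root. Agents are on level $0$, *groups* are on level $1$, and the root is on level $h$. Let $N_d$ be the set of agents below node $d$. The setting of [1] is $h=2$.

**List Mechanisms.** Fix positive integers $q_1,\dots,q_{h-1}$ and put $q_h=1$. In a *list mechanism*, each node on level $j\ge1$ issues an ordered list of $q_j$ proposals, with repetitions allowed. The root's proposal is the output. All nodes know $A$, and we require the following.

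- **(P1)** A node's list depends only on its subtree and the reports in it. Nodes with identical subtrees and reports issue identical lists.
- **(P2)** A node above level $1$ learns about the reports only through its children's lists.
- **(P3)** A node above level $1$ lists only proposals that some child listed.

**Social Objectives.** Each level carries an operator, either average or maximum. The value of a leaf is the agent's cost, and each other node applies its level's operator to its children's values. The objective $\Phi$ is the value of the root. As a function of the cost vector, it is monotone, subadditive and positively homogeneous. For $S\subseteq N$, we write $\Phi(S)$ for its value on the indicator vector of $S$, so $\Phi(N)=1$.

For $h=2$ this gives the four objectives in Table 1, with the root's operator named first. At any depth, *Average-of-Average* means that all levels average. In that case we write $\mu$ for $\Phi$.

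**Strategyproofness and Distortion.** A mechanism is *strategyproof* if no agent can lower her cost by misreporting, whatever the others report. Its *distortion* is the supremum of the ratio between its objective value and the optimal one. The supremum is over all candidate sets, all hierarchies of depth $h$ and all locations.

**Notation.** For $t<t'$, put $z(P_t,P_{t'})=(a_t+a_{t'+1})/2$ and $\Delta=a_{t'+1}-a_t$. Every agent's costs for $P_t$ and $P_{t'}$ differ by at most $\Delta$. Moreover,
$$x\le z(P_t,P_{t'})\ \Longrightarrow\ \max\{c(x,P_t),\,\Delta/2\}\le a_{t'+1}-x\le c(x,P_{t'}). \tag{1}$$
The mirror statement holds for $x\ge z(P_t,P_{t'})$.

The *favorite* $\pi_i$ of agent $i$ is the least $t\le m-2$ with $x_i\le z(P_t,P_{t+1})$, or $m-1$ if there is none. Since $z$ is monotone in both arguments, $\pi_i\le t$ implies $x_i\le z(P_t,P_{t'})$, and $\pi_i\ge t'$ implies $x_i\ge z(P_t,P_{t'})$. We abbreviate $\{i:\pi_i\le t\}$ to $\{\pi\le t\}$.

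The first lemma is the tool for our upper bounds.

**Lemma 1.** *Suppose a mechanism outputs $P_w$, where $w$ is obtained from $\pi_1,\dots,\pi_n$ by a composition of order statistics that depends only on the hierarchy. Then it is strategyproof. If in addition we always have*
$$\Phi(\{\pi>w\})\le\rho\,\Phi(\{\pi\le w\})\quad\text{and}\quad\Phi(\{\pi<w\})\le\rho\,\Phi(\{\pi\ge w\}),$$
*then its distortion is at most $1+2\rho$.*

*Proof.* For each $t$, whether $w\le t$ is a monotone function of the set $\{\pi\le t\}$. If $\pi_i<w$, a lie by $i$ can only shrink this set for $t=w-1$. So the output cannot move left, and by (1) she does not gain. The case $\pi_i>w$ is symmetric. If $\pi_i=w$, she already has a best proposal.

Let $P_o$ be optimal. By symmetry assume $o>w$, and put $\Delta=a_{o+1}-a_w$. By (1), the optimal value is at least $\frac\Delta2\Phi(\{\pi\le w\})$. Only agents with $\pi_i>w$ can pay more at $P_w$ than at $P_o$, and each pays at most $\Delta$ more. So the mechanism exceeds the optimum by at most $\Delta\,\Phi(\{\pi>w\})$, which is at most $2\rho$ times the optimum. ∎

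For the lower bounds we use *uniform* hierarchies, in which nodes on the same level have equally many children. We identify the sets $N_d$ on one level with each other, using the order of the leaves.

Let $f:2^N\to\{0,1\}$ be monotone. For subsets $S,S'$ on level $j$, write $S\preceq S'$ if
$$f(S\cup Z)\le f(S'\cup Z)\quad\text{for every node $d$ on level $j$ and every }Z\subseteq N\setminus N_d,$$
where $S$ and $S'$ are regarded as subsets of $N_d$. Call $S$ and $S'$ *equivalent* if $S\preceq S'\preceq S$. By monotonicity, each equivalence class occupies consecutive positions in any chain $S_0\subseteq S_1\subseteq\cdots$. We call $f$ *narrow* if, for $1\le j<h$, every chain on level $j$ meets at most $q_j+1$ classes.

The next lemma extracts a narrow rule for choosing between the points $0$ and $1$. Its proof needs many candidate locations, because on a small candidate set a list can distinguish more than $q_j+1$ classes.

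**Lemma 2.** *Suppose a strategyproof list mechanism has distortion at most $\lambda<\infty$ for $\Phi$. Then every uniform hierarchy has a monotone narrow $f$ with the following property. Let $S\subseteq N$, let $x_i\in[-\frac12,\frac12]$ for $i\in S$, and let $x_i\in[\frac12,\frac32]$ for $i\notin S$. Then*
$$\begin{aligned}f(S)=1&\ \Longrightarrow\ \Phi\big((|x_i|)_i\big)\le\lambda\,\Phi\big((|x_i-1|)_i\big),\\ f(S)=0&\ \Longrightarrow\ \Phi\big((|x_i-1|)_i\big)\le\lambda\,\Phi\big((|x_i|)_i\big).\end{aligned}\tag{2}$$

*Proof.* Fix $0<\theta<\min\{\frac14,\frac1{\lambda+1}\}$ and a large integer $b$. Let
$$A=\{1,\,1+\theta,\,2,\,2+\theta,\,\dots,\,b,\,b+\theta\}.$$
Each proposal contains exactly one integer. Let $\omega$ denote the integer in the output.

The locations are distinct. So for proposals $U<W$, agents left of $z(U,W)$ strictly prefer $U$, agents right of it strictly prefer $W$, and $z$ is strictly increasing in both arguments. Call a point *generic* if it is not a value of $z$. All points of $\mathbb Z+\frac14$ are generic. We use only generic reports, and we let $R$ be the set of outputs they produce.

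Strategyproofness has two consequences.

- **(a)** Given the other reports, an agent receives her best proposal among those she can bring about, which we call her *options*. In particular, when she moves right, the output moves weakly right.
- **(b)** Agents at a common location cannot gain by a joint lie. Indeed, restoring their true reports one at a time never raises their common cost.

By (b), if all agents share a location, the output is their best element of $R$. If this location lies in $(t,t+\theta)$ for an integer $1\le t\le b$, the output must be the proposal $(t,t+\theta)$. This is because it costs at most $\theta$, while any other costs at least $1-\theta>\lambda\theta$.

**Step 1: an agent's options form an interval of $R$.** Suppose instead that $U<W$ are consecutive options of agent $i$ and that some $V\in R$ lies strictly between them. Choose $z^-<z(U,W)<z^+$ so that $[z^-,z^+]$ contains no other value of $z$ and no report of another agent. At both $z^-$ and $z^+$, every proposal strictly between $U$ and $W$ is better than both of them. Among the remaining proposals, $U$ is best at $z^-$ and $W$ is best at $z^+$.

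Say that a set $C$ of agents *jumps* if, with the other reports unchanged, the output is $U$ when all of $C$ report $z^-$ and $W$ when all of $C$ report $z^+$. By (a), $\{i\}$ jumps.

Suppose $C$ jumps and $e\notin C$. By symmetry assume $x_e<z^-$. When $C\cup\{e\}$ reports $z^+$, the output is weakly right of $W$ by (a). By (b) it is at least as good as $W$ at $z^+$, so it equals $W$. When $C\cup\{e\}$ reports $z^-$, the output is not strictly between $U$ and $W$, by (b) applied at $z^+$. By (b) applied at $z^-$, it is at least as good as $U$ there, so it equals $U$. Thus $C\cup\{e\}$ jumps.

By induction $N$ jumps. This is impossible, since $V\in R$ is better than $U$ at $z^-$.

**Step 2: many cuts use the same rule.** For $1\le t<b$, let $z_t$ be the value of $z$ for $(t,t+\theta)$ and its successor in $R$. Then $z_t\in\{t+\frac12,\ t+\frac12+\frac\theta2\}$.

By Step 1, an agent's options either contain both of these proposals or all agree on whether $\omega\le t$. In the first case, $\omega\le t$ if and only if her report is left of $z_t$. Changing reports one at a time, we obtain a monotone function $f_t$ with
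$$\omega\le t\iff f_t(\{i:x_i<z_t\})=1 .$$
The unanimous profiles show that $f_t(\emptyset)=0$ and $f_t(N)=1$. Placing $S$ at $\frac14$ and the other agents at $b+\frac14$ shows that $f_t(S)\le f_{t+1}(S)$.

So the sequence $f_1,\dots,f_{b-1}$ consists of at most $2^n$ constant runs. Let $f$ be its value on a longest run, and let $T=\{t:f_{t-1}=f_t=f_{t+1}=f\}$. Then $|T|\ge(b-1)/2^n-2$.

**Step 3: $f$ is narrow when $b$ is large.** Suppose it fails on level $j$, and write $q=q_j$. Then there is a chain $S_0\subset\dots\subset S_{q+1}$ such that, for each $1\le s\le q+1$, some node $d_s$ on level $j$ and some $Z_s\subseteq N\setminus N_{d_s}$ satisfy
$$f(S_{s-1}\cup Z_s)=0,\qquad f(S_s\cup Z_s)=1.$$

For $t_1<\dots<t_{q+1}$ in $T$, define a local profile on level $j$ as follows. Put $S_0$ at $\frac14$, each $S_s\setminus S_{s-1}$ at $t_s+\frac14$, and the remaining agents at $b+\frac14$. By (P1), every node on level $j$ issues the same list $L$ for this profile.

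Now fix $s$ and use this profile at $d_s$. Put $Z_s$ at $\frac14$ and all other agents outside $N_{d_s}$ at $b+\frac14$. The agents left of $z_{t_s-1}$ form $S_{s-1}\cup Z_s$, and those left of $z_{t_s}$ form $S_s\cup Z_s$. Hence $\omega=t_s$.

The lists of the other nodes on level $j$ do not depend on $t_1,\dots,t_{q+1}$. By (P2), $L$ therefore determines every $t_s$. This gives $\binom{|T|}{q+1}\le(2b)^q$, which is false for large $b$.

**Step 4: proof of (2).** Take $t\in T$. Place agent $i$ at a generic point within $\theta$ of $t+x_i$, inside $(z_{t-1},z_t)$ if $i\in S$ and inside $(z_t,z_{t+1})$ otherwise. By Step 2, $\omega=t$ if $f(S)=1$, and $\omega=t+1$ if $f(S)=0$.

Each agent pays at least her distance to $\omega$. When $f(S)=1$, comparison with the proposal $(t+1,t+1+\theta)$ gives
$$\Phi\big((|x_i|)_i\big)-\theta\le\lambda\Big(\Phi\big((|x_i-1|)_i\big)+2\theta\Big).$$
The case $f(S)=0$ is symmetric. There are finitely many functions $f$, so one of them occurs for arbitrarily small $\theta$. That function satisfies (2). ∎

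**Remark 1.** The proof did not use (P3). It can also use (P3) in place of (P2). In Step 3, choose the $t_s$ outside the boundedly many integers listed by the other nodes on level $j$ in the $q+1$ situations considered. Then (P3) forces $L$ to contain $q+1$ different proposals, a contradiction. So the lower bounds of Sections 3–6 hold even if every node sees all reports below it, provided that it chooses from its children's lists.

**Remark 2.** Both lemmas hold for a single facility, with single locations as proposals. One takes $z$ to be the midpoint, $\Delta$ the distance, and $A=\{1,\dots,b\}$ in Lemma 2. The results of Sections 3–6 therefore also hold for lists of $q$ locations in the model of [4], where no restriction on the output arises.

## 3 Average-of-Average cost

In this section the depth is arbitrary. Put
$$\sigma_j=\prod_{l=1}^{j}\frac{q_l}{q_l+1},\qquad\text{so that}\qquad\frac2{\sigma_h}-1=4\prod_{j=1}^{h-1}\Big(1+\frac1{q_j}\Big)-1 .$$
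We first prove the lower bound and then give a mechanism that attains it.

**Theorem 1.** *For the Average-of-Average cost, every strategyproof list mechanism has distortion at least $2/\sigma_h-1$.*

A list certifies some mass of agents on each side of a cut. We record these certificates as a convex curve and show that the area under it shrinks at every level. The next lemma gives the exact rate. Call $\psi:[0,\infty)\to[0,1]$ *admissible* if it is convex, nonincreasing, piecewise linear and continuous, and $\psi(1)=0$.

**Lemma 3.** *Let $\varphi$ and $g$ be admissible, and let $0=\xi_0<\dots<\xi_q$. Suppose that $g(\xi_q)=0$ and that $g(\xi_s)\le\varphi(\xi_{s+1})$ for $0\le s<q$. Then*
$$\int_0^\infty g\le\Big(\frac q{q+1}\Big)^2\int_0^\infty\varphi .$$

*Proof.* For admissible $\psi$, define $H_\psi(p)=\big(2\int_p^\infty\psi\big)^{1/2}$. We first show that $H_\psi$ is convex. Where $\psi>0$, the derivative $H_\psi'=-\psi/H_\psi$ is continuous. Away from the breakpoints of $\psi$,
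$$H_\psi''=\frac{|\psi'|H_\psi^2-\psi^2}{H_\psi^3}.$$
The graph of $\psi$ lies above its tangent at $p$, so $\int_p^\infty\psi\ge\psi(p)^2/(2|\psi'(p)|)$. Hence $H_\psi''\ge0$. Once $\psi$ vanishes, $H_\psi$ stays at $0$, so it is convex on all of $[0,\infty)$.

Let $F_s=H_\varphi(\xi_s)$ and $G_s=H_g(\xi_s)$. We prove by induction on $r=q-s$ that
$$G_s\le\frac r{r+1}F_s .$$
The case $s=0$ is the lemma. The claim is trivial if $G_s=0$, which covers $r=0$.

Otherwise $0<g(\xi_s)\le\varphi(\xi_{s+1})$, so $F_{s+1}>0$. Put $\delta=\xi_{s+1}-\xi_s$. Convexity of $H_\varphi$ and $H_g$ gives
$$F_{s+1}(F_s-F_{s+1})\ \ge\ \delta\,\varphi(\xi_{s+1})\ \ge\ \delta\,g(\xi_s)\ \ge\ G_s(G_s-G_{s+1}).$$
By the inequality of arithmetic and geometric means and the induction hypothesis,
$$F_s\ \ge\ F_{s+1}+\frac{G_s^2}{F_{s+1}}-G_s\frac{G_{s+1}}{F_{s+1}}\ \ge\ 2G_s-\frac{r-1}{r}G_s\ =\ \frac{r+1}{r}G_s. \qquad∎$$

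**Lemma 4.** *Let every internal node have $k$ children, and let $f$ be monotone and narrow. Suppose that $f(S)=1$ implies $\mu(S)\ge\gamma$, and that $f(S)=0$ implies $\mu(N\setminus S)\ge\gamma$. Then*
$$\gamma\le\sqrt{\sigma_h^2+\frac{h-1}{2k}}+\frac1k .$$

*Proof.* For $S\subseteq N_d$ on any level, define
$$u(S)=\min_{S'\succeq S}\frac{|S'|}{|N_d|},\qquad v(S)=\min_{S'\preceq S}\frac{|N_d\setminus S'|}{|N_d|}.$$
Both functions are constant on equivalence classes. Let $S^1,\dots,S^k$ be the parts of $S$ below the children of $d$. Replacing these parts by their minimizers, one at a time, shows that
$$u(S)\le\frac1k\sum_{l=1}^ku(S^l),\qquad v(S)\le\frac1k\sum_{l=1}^kv(S^l). \tag{3}$$

A *curve on level $j$* consists of the following:

- an admissible function $g$;
- knots $0=p_0<\dots<p_r\le1$, with $g$ linear between consecutive knots and $g(p_r)=0$;
- labels $S_0\subseteq\dots\subseteq S_r$ on level $j$, with $u(S_i)\le p_i$ and $v(S_i)\le g(p_i)$.

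On level $0$, the function $\max\{1-p,0\}$ is a curve of area $\frac12$. Its knots $0$ and $1$ are labeled by the empty set and the singleton.

**Moving up one level.** Let $\varphi$ be a curve on level $j-1$. Divide each interval $[p_i,p_{i+1}]$ into $k$ equal parts. For $0\le l\le k$, label the $l$-th division point by the set that equals $S_{i+1}$ in the first $l$ children and $S_i$ in the others. By (3), this makes $\varphi$ a curve on level $j$. Its heights at consecutive knots now differ by at most $1/k$.

**Shrinking the curve.** Suppose $j<h$. Since $f$ is narrow, the knots split into consecutive blocks $0,\dots,q$ with equivalent labels, where $q\le q_j$. Let $\xi_s$ be the first knot of block $s$, and let $\eta_s$ be the height of $\varphi$ at its last knot. Every label in block $s$ has $u\le\xi_s$ and $v\le\eta_s$. Also $\eta_q=0$, and $\eta_s\le\varphi(\xi_{s+1})+1/k$ for $s<q$.

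Let $g$ be the lower convex envelope of the points $(\xi_s,\eta_s)$, extended by zero. Its vertices are among these points. Giving each vertex a label from its block makes $g$ a curve on level $j$. Lemma 3, applied to $\varphi$ and $\max\{g-1/k,0\}$, yields
$$\int g\le\Big(\frac{q_j}{q_j+1}\Big)^2\int\varphi+\frac1k .$$

**The root.** Perform both operations on levels $1,\dots,h-1$, and then move up to the root. We obtain a curve $\varphi$ with
$$\int\varphi\le\frac{\sigma_{h-1}^2}2+\frac{h-1}k=2\sigma_h^2+\frac{h-1}k .$$
Let $p^*$ satisfy $\varphi(p^*)=p^*$. By convexity, $\int_0^{2p^*}\varphi\ge2(p^*)^2$. Hence $p^*\le\sqrt{\sigma_h^2+(h-1)/(2k)}$.

Let $S$ label the last knot that is at most $p^*$. Then $u(S)$ and $v(S)$ are both at most $p^*+1/k$. At the root, $S\preceq S'$ simply means $f(S)\le f(S')$. So $u(S)\ge\gamma$ if $f(S)=1$, and $v(S)\ge\gamma$ if $f(S)=0$. In both cases $\gamma\le p^*+1/k$. ∎

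*Proof of Theorem 1.* Let the distortion be $\lambda<\infty$. Apply Lemma 2 to the hierarchy in which every internal node has $k$ children.

If $f(S)=1$, use (2) with $S$ at $\frac12$ and the other agents at $1$. This gives $1-\mu(S)/2\le\lambda\mu(S)/2$, that is, $\mu(S)\ge2/(\lambda+1)$. Symmetrically, $f(S)=0$ implies $\mu(N\setminus S)\ge2/(\lambda+1)$. Letting $k\to\infty$ in Lemma 4 gives $2/(\lambda+1)\le\sigma_h$. ∎

The bound is attained by keeping evenly spaced entries.

**Even-Spacing Mechanism**

- Step 1. Regard each agent's favorite as a list of length one.
- Step 2. For $j=1,\dots,h$, each node on level $j$ sorts the $K$ entries of its children's lists. It lists the entries of rank $\lceil sK/(q_j+1)\rceil$ for $s=1,\dots,q_j$.

**Theorem 2.** *The Even-Spacing Mechanism is strategyproof. For the Average-of-Average cost, its distortion is at most $2/\sigma_h-1$.*

*Proof.* Strategyproofness follows from Lemma 1. Let $\mu_d$ be the objective of the subtree of a node $d$ on level $j$. We claim that, for every $t$,
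$$\mu_d(\{\pi\le t\})\ge\sigma_j\cdot(\text{fraction of the entries of $d$'s list that are}\le t), \tag{4}$$
and likewise with $\ge t$ in place of $\le t$. This is clear on level $0$, where $\sigma_0=1$.

Suppose $s\ge1$ entries of $d$'s list are at most $t$. Then at least a fraction $s/(q_j+1)$ of the $K$ sorted entries are at most $t$. The children's lists have equal length, so this fraction is the average of the children's fractions. By induction,
$$\mu_d(\{\pi\le t\})\ge\sigma_{j-1}\frac s{q_j+1}=\sigma_j\frac s{q_j}.$$
If $s\ge1$ entries are at least $t$, then so are at least $\lfloor sK/(q_j+1)\rfloor+1$ sorted entries, and the same calculation applies.

At the root, (4) shows that $\mu(\{\pi\le w\})$ and $\mu(\{\pi\ge w\})$ are both at least $\sigma_h$. Lemma 1 with $\rho=(1-\sigma_h)/\sigma_h$ completes the proof. ∎

The same arguments nearly determine the optimum for every mixture of averages and maxima.

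**Theorem 3.** *Let $q_1=\dots=q_{h-1}=q$, and suppose that exactly $a\ge1$ levels average. Put $B=4(1+1/q)^{a-1}$. Then the optimal distortion of strategyproof list mechanisms lies in $[B-1,B+1]$.*

*Proof.* For the lower bound, apply Lemma 2 with one child per maximum node and $k$ children per averaging node. Contracting the maximum nodes leaves a depth-$a$ hierarchy with objective $\mu$, on which $f$ is still narrow. The proofs of Lemma 4 and Theorem 1 apply to it, also when $a=1$, and give $B-1$.

For the upper bound, each maximum node copies its first child's list. Nodes on the highest averaging level list only the median entry. The other averaging nodes use even spacing. Lists consisting of a single proposal are repeated or shortened to the required length.

A maximum node has at least the value of its first child, so it preserves (4) without loss. Hence $\Phi(\{\pi\le w\})$ and $\Phi(\{\pi\ge w\})$ are both at least $2/B$. Lemma 1 applies with $\rho=B/2$. ∎

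## 4 Max-of-Max cost

In Sections 4–6 we take $h=2$ and write $q=q_1$. There are $k$ groups, and group $d$ has $n_d$ agents. For the Max-of-Max cost, longer lists do not improve the bound of [1].

**Theorem 4.** *For the Max-of-Max cost and every $q$, the optimal distortion of strategyproof list mechanisms is $3$.*

*Proof.* Apply Lemma 2 to two agents with $S=\{1\}$. Use the locations $(\frac12,\frac32)$ if $f(S)=1$ and $(-\frac12,\frac12)$ otherwise. In both cases (2) gives $\lambda\ge3$. Conversely, choosing the first agent's favorite satisfies Lemma 1 with $\rho=1$. ∎

## 5 Max-of-Average cost

For this objective, the optimal mechanism uses geometrically spaced quantiles taken from alternating ends of the group. Recall that $\rho_q>1$ is defined by
$$\rho_q^{-q}+\rho_q^{-q-1}=1 .$$
Thus $\rho_1$ is the golden ratio, $\rho_2$ is the plastic number, and $\rho_q$ decreases to $1$.

**Theorem 5.** *For the Max-of-Average cost, every strategyproof list mechanism has distortion at least $1+2\rho_q$.*

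*Proof.* Let the distortion be $\lambda=1+2\rho<\infty$. Apply Lemma 2 to two groups of $\ell$ agents each. Let $S$ consist of the first $p\ell$ agents of group 1 and the first $p'\ell$ agents of group 2, where $p\le p'$.

Suppose $f(S)=1$. Put $S$ at $\frac12$ and the rest of group 2 at $1$. Put the rest of group 1 at $1+y$, where $y\in[0,\frac12]$ solves $p/2+(1-p)y=p'/2$. Both groups have average distance $p'/2$ from $1$, while group 1 has average distance $p'/2+1-p$ from $0$. So (2) gives $1-p\le\rho p'$. If $f(S)=0$, the mirror instance gives $p'\le\rho(1-p)$.

The initial segments of a group form a chain. They split into consecutive blocks $0,\dots,q'$ of equivalent sets, with $q'\le q$. Let $\tau_s$ be the relative size of the smallest segment in block $s$, and put $\tau_{q'+1}=1$. The largest segment in block $s$ has relative size within $1/\ell$ of $\tau_{s+1}$.

For $r\le s$, the value of $f$ is constant when group 1 ranges over block $r$ and group 2 over block $s$. Apply the first inequality above to the smallest segments if this value is $1$. Otherwise apply the second to the largest segments. Let $\ell\to\infty$ along a subsequence on which $q'$ is constant and all $\tau_s$ converge. We obtain $0=\tau_0\le\dots\le\tau_{q'+1}=1$ such that, for all $0\le r\le s\le q'$,
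$$1-\tau_r\le\rho\,\tau_s\qquad\text{or}\qquad\tau_{s+1}\le\rho\,(1-\tau_{r+1}). \tag{5}$$

The pair $(r,s)=(0,q')$ shows that $\rho\ge1$. Start from this pair and repeat the following step while $r<s$: decrease $s$ by one if the first inequality in (5) holds, and otherwise increase $r$ by one. By induction, after $e$ steps,
$$1-\tau_r\ge\rho^{-e}\qquad\text{and}\qquad\tau_{s+1}\ge\rho^{-e}.$$

After $q'$ steps we have $r=s$. One more use of (5) gives $\tau_r\ge\rho^{-q'-1}$ or $1-\tau_{r+1}\ge\rho^{-q'-1}$. Adding the bound on $1-\tau_r$ or on $\tau_{r+1}$, respectively, gives
$$1\ge\rho^{-q'}+\rho^{-q'-1}\ge\rho^{-q}+\rho^{-q-1}.$$
Hence $\rho\ge\rho_q$. ∎

The following mechanism, with $\rho=\rho_q$, matches the bound.

**Alternating-Quantile Mechanism**

- Step 1. For $s=1,\dots,q$, entry $s$ of group $d$'s list is the $\lceil\rho^{-s}n_d\rceil$-th smallest favorite in the group if $s$ is odd. It is the $\lceil\rho^{-s}n_d\rceil$-th largest favorite if $s$ is even.
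- Step 2. Let $y_s$ be the minimum of the groups' $s$-th entries if $s$ is odd, and their maximum if $s$ is even. Output $P_w$, where
$$w=\min\{y_1,\max\{y_2,\min\{y_3,\dots\}\}\}$$
and the innermost term is $y_q$.

For $q=1$ this is, up to reflection and rounding, the mechanism of [1].

**Theorem 6.** *The Alternating-Quantile Mechanism is strategyproof. For the Max-of-Average cost, its distortion is at most $1+2\rho_q$.*

*Proof.* Strategyproofness follows from Lemma 1. Fix $t$, and put $L=\Phi(\{\pi\le t\})$ and $R=\Phi(\{\pi>t\})$.

For $1\le s\le q+1$, say that *test $s$ succeeds* if $s$ is odd and $L\ge\rho^{-s}$, or if $s$ is even and $R\ge\rho^{-s}$. Since $L+R\ge1=\rho^{-q}+\rho^{-q-1}$, test $q$ or test $q+1$ succeeds.

For odd $s\le q$, success means $y_s\le t$. For even $s\le q$, it means $y_s>t$. Hence $w\le t$ if and only if the first successful test is odd.

Let $s$ be the first successful test. If $s$ is odd, then $L\ge\rho^{-s}$. Also $R\le\rho^{1-s}$, because either $s=1$ or test $s-1$ failed. So $R\le\rho L$. If $s$ is even, then likewise $L\le\rho R$. Taking $t=w$ and $t=w-1$ gives the two conditions of Lemma 1. ∎

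## 6 Average-of-Max cost

For this objective, one additional proposal gives all the improvement that is possible.

**Two-Extremes Mechanism**

- Step 1. Each group lists the smallest and the largest favorite of its members. Any further entries are ignored.
- Step 2. Output $P_w$, where $w$ is the $k$-th smallest of these $2k$ entries.

**Theorem 7.** *For the Average-of-Max cost and $q\ge2$, the optimal distortion of strategyproof list mechanisms is $3$. It is attained by the Two-Extremes Mechanism.*

*Proof.* For the lower bound, apply Lemma 2 to two single-agent groups with $S=\{1\}$. Use the locations $(\frac12,1)$ if $f(S)=1$ and $(0,\frac12)$ otherwise. In both cases (2) gives $\lambda\ge3$.

For the upper bound, let $\alpha$ and $\beta$ be the fractions of groups whose first and second entries, respectively, are at most $w$. Then $\alpha+\beta\ge1$, so
$$\Phi(\{\pi>w\})=1-\beta\le\alpha=\Phi(\{\pi\le w\}).$$
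At least $k$ entries are at least $w$, so the mirror inequality also holds. Lemma 1 applies with $\rho=1$. ∎

## 7 Two representatives at doubled sites

Call an instance *doubled* if every value in $A$ occurs at least twice, so that every site can host both facilities. All lower bounds for general mechanisms in [1] use such instances. We show that on them, two locations can replace two proposals for the Average-of-Average and Average-of-Max costs.

In a *pair mechanism*, every node issues two candidate locations, which need not be consecutive, subject to (P1) and (P2). A node above level $1$ with $k$ children issues two of the $2k$ entries it receives. The root's pair is the output. Representatives are identified by their positions, so two entries with the same position can be served by two copies of that site. For $h=2$ this is the model of [1], whose lower-bound proofs also identify representatives by position. We call a pair mechanism *unordered* if no node uses the order within a child's pair.

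**Theorem 8.** *Consider strategyproof pair mechanisms with $A=\{0,0,1,1\}$.*

1. *For $h=2$, the distortion is at least $5$ for the Average-of-Average cost and at least $3$ for the Average-of-Max cost.*
2. *For every $h\ge2$, unordered mechanisms have distortion at least $4(3/2)^{h-1}-1$ for the Average-of-Average cost.*

The bound of $3$ is from [1] and is included for completeness.

*Proof.* An agent left of $\frac12$ strictly prefers $(0,0)$ and is indifferent among all other outputs. By strategyproofness, if the output is $(0,0)$, it remains so when any agent moves to any point left of $\frac12$. In particular, moves within $(-\infty,\frac12)$ do not affect whether the output is $(0,0)$. The mirror statements hold for $(1,1)$.

Let $\lambda<\infty$ be the Average-of-Average distortion, and fix a small $\theta>0$. Let $\mathbf x^S$ place $S$ at $\frac12-\theta$ and all other agents at $\frac12+\theta$.

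If the output on $\mathbf x^S$ is not $(1,1)$, this remains true after moving $N\setminus S$ to $1$. The mechanism then pays at least $1-(\frac12+\theta)\mu(S)$, whereas $(1,1)$ costs $(\frac12+\theta)\mu(S)$. Put $\gamma=\frac2{(\lambda+1)(1+2\theta)}$. Together with the mirror argument, we get
$$\begin{aligned}\mu(S)<\gamma&\ \Longrightarrow\ \text{the output on $\mathbf x^S$ is }(1,1),\\ \mu(N\setminus S)<\gamma&\ \Longrightarrow\ \text{the output on $\mathbf x^S$ is }(0,0).\end{aligned}\tag{6}$$

**Part 1.** Suppose $\lambda<5$, and choose $\theta$ so that $\gamma>\frac13$. Consider groups of three agents. When there is only one group, its representatives are the output. So by (6), a group with at least two members in $S$ issues $(0,0)$, and a group with at most one issues $(1,1)$.

Now take two groups. If they have $2$ and $0$ members in $S$, then (6) forces the output $(1,1)$. If they have $3$ and $1$ members in $S$, it forces $(0,0)$. Each group issues the same pair in both instances, which contradicts (P2).

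On two single-agent groups, the Average-of-Max and Average-of-Average costs coincide. There (6) with $|S|=1$ forces $\gamma\le\frac12$. Letting $\theta\to0$ gives the bound $3$.

**Part 2.** Let every internal node have $k$ children. Let $f(S)=1$ exactly when the output on $\mathbf x^S$ is $(0,0)$. By the first paragraph, $f$ is monotone.

There are only three unordered pairs. By (P1) and (P2), sets that produce the same unordered pair at a node are equivalent. So $f$ is narrow with $q_1=\dots=q_{h-1}=2$. By (6), Lemma 4 applies. Letting $k\to\infty$ and $\theta\to0$ gives $2/(\lambda+1)\le\frac12(2/3)^{h-1}$. ∎

For the upper bounds, let $\nu_i$ be the site nearest to agent $i$, with ties broken to the left.

**Split-Pair Mechanism**

- Step 1. For the Average-of-Average cost, each non-root node sorts the $K$ entries it receives, where a group receives its members' sites $\nu_i$. It issues the entries of rank $\lceil K/3\rceil$ and $\lceil2K/3\rceil$. For the Average-of-Max cost, each group instead issues its smallest and largest $\nu_i$.
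- Step 2. The root outputs the two middle entries $w_1\le w_2$ of the $2k$ entries it receives.

Above level $1$, the number $K$ is even, so the two ranks in Step 1 are distinct, as required.

**Theorem 9.** *On doubled instances, the Split-Pair Mechanism is strategyproof. Its distortion is at most $4(3/2)^{h-1}-1$ for the Average-of-Average cost, which equals $5$ for $h=2$. For the Average-of-Max cost with $h=2$, its distortion is at most $3$.*

*Proof.* Each of $w_1$ and $w_2$ is a composition of order statistics of the $\nu_i$. As in Lemma 1, no lie brings either facility closer to the liar. So no lie reduces her distance to the farther one.

Some optimal solution has the form $(o,o)$. Put
$$\alpha=\max\{o-w_1,0\},\quad\beta=\max\{w_2-o,0\},\quad S=\{i:\nu_i\le w_1\},\quad T=\{i:\nu_i\ge w_2\}.$$
If $\alpha>0$ and $i\in S$, then $x_i\le(w_1+o)/2$. If $\beta>0$ and $i\in T$, then $x_i\ge(w_2+o)/2$. If both $\alpha$ and $\beta$ are positive, then $S$ and $T$ are disjoint. Consequently,
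$$c(x_i,(w_1,w_2))\le|x_i-o|+\max\{\alpha\mathbf 1_{i\notin S},\ \beta\mathbf 1_{i\notin T}\}, \tag{7}$$
$$|x_i-o|\ge\tfrac12\big(\alpha\mathbf 1_{i\in S}+\beta\mathbf 1_{i\in T}\big). \tag{8}$$

**Average-of-Average.** At least half of the entries received by the root are at most $w_1$, and at least half are at least $w_2$. The proof of (4), applied to the $\nu_i$, shows that $\mu(S)$ and $\mu(T)$ are at least $\gamma=\frac12(2/3)^{h-1}$.

By (8), the optimum is at least $\gamma(\alpha+\beta)/2$. By (7), the mechanism exceeds it by at most $(1-\gamma)(\alpha+\beta)$. The distortion is therefore at most $2/\gamma-1$.

**Average-of-Max, Case 1: $\alpha=0$ or $\beta=0$.** By symmetry let $\beta=0$. As in Theorem 7, $\Phi(N\setminus S)\le\Phi(S)$. By (7), the mechanism exceeds the optimum by at most $\alpha\Phi(S)$. By (8), this is at most twice the optimum.

**Average-of-Max, Case 2: $\alpha,\beta>0$.** Exactly $k$ entries are at most $w_1$, and the other $k$ are at least $w_2$. So the groups contained in $S$ and those contained in $T$ are equally numerous, and we can match them in pairs.

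In a matched pair, the two maximum costs at $(o,o)$ sum to at least $(\alpha+\beta)/2$. By (7), the mechanism increases this sum by at most $\alpha+\beta$. Every unmatched group meets both $S$ and $T$. Its maximum cost at $(o,o)$ is at least $\max\{\alpha,\beta\}/2$, and the mechanism increases it by at most $\max\{\alpha,\beta\}$. Summing over the groups gives distortion at most $3$. ∎

## 8 Conclusions and Future Work

We determined how the optimal strategyproof distortion depends on the number of consecutive pairs that a group may forward. For the average cost, a level with $q$ proposals multiplies one plus the distortion by exactly $1+1/q$. At doubled sites, the two representatives of [1] are enough to achieve the factor $3/2$.

Three questions remain. First, our lower bounds for lists require a consecutive output, and we do not know the optimal distortion for long lists on general candidate sets when locations from different proposals may be combined. Second, the order within a pair does not help the Average-of-Average cost at doubled sites when $h=2$, but we have not excluded a gain for $h\ge3$. Third, Theorem 3 leaves an additive gap of $2$ for deep hierarchies that mix averages and maxima.
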